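# GENERIC MULTIPLIER TESTS FOR THE KKT REFORMULATION IN NONSMOOTH BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** To certify a local optimal solution of a bilevel program through its KKT reformulation, one has in general to test every lower-level multiplier. We ask which multipliers must be tested when the right-hand side of the lower-level constraints is generic. The lower-level data are locally Lipschitz continuous and convex in the lower-level variable, and we consider points where the Slater condition holds. Suppose that $n_2$ upper-level variables enter the lower-level problem only through its objective, and semiconcavely, while the other $n_1$ enter arbitrarily. We prove that, for almost every right-hand side, it suffices to test the faces of the multiplier set of dimension less than $n_1+n_2/2$. The exceptional set depends neither on the point nor on the upper-level objective, and the bound is best possible for every pair $(n_1,n_2)$. In particular, extreme points generically suffice if there is one upper-level variable, and the multiplier is generically unique if $n_1=0$ and $n_2\le 2$. The underlying estimate also extends the Morse–Sard theorem, with the Hausdorff exponents of the $\mathcal C^2$ case, to all d.c. mappings between Euclidean spaces.

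**Key words.** nonsmooth bilevel optimization, KKT reformulation, Lagrange multipliers, genericity, Morse–Sard theorem, d.c. mappings

**AMS subject classifications.** 90C26, 90C31, 90C46, 49J52, 26B25, 28A78

## 1. Introduction.

We study the following family of optimistic bilevel programs, indexed by the right-hand side $b\in\mathbb R^p$ of the lower-level constraints and denoted by $(P_b)$:

$$\min_{x,y}\{F(x,y)\mid x\in X,\ y\in S_b(x)\},\qquad S_b(x):=\arg\min_y\{f(x,y)\mid g(x,y)\le b\}. \tag{1.1}$$

The set $X\subseteq\mathbb R^n$, $n\ge1$, and the function $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are arbitrary. For the lower-level problem we adopt throughout the nonsmooth setting of Dempe and Zemkoho [6].

**(A1)** The functions $f,g_1,\dots,g_p:\mathbb R^n\times\mathbb R^m\to\mathbb R$ are locally Lipschitz continuous, and they are convex in $y$ for each $x\in X$.

With $\partial_y$ denoting the convex subdifferential in $y$, the set of lower-level multipliers is

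$$\Lambda_b(x,y):=\Big\{u\in\mathbb R^p_+\ \Big|\ 0\in\partial_yf(x,y)+\sum_{i=1}^pu_i\partial_yg_i(x,y),\ \ g(x,y)\le b,\ \ \langle u,g(x,y)-b\rangle=0\Big\}.$$

The KKT reformulation $(K_b)$ is the problem

$$\min_{x,y,u}\{F(x,y)\mid x\in X,\ u\in\Lambda_b(x,y)\}. \tag{1.2}$$

We call $\bar x\in X$ a *Slater point* for $b$ if $g(\bar x,y^0)<b$ for some $y^0$. At such points, the two problems are related as follows. A feasible pair $(\bar x,\bar y)$ is locally optimal for $(P_b)$ if and only if $(\bar x,\bar y,u)$ is locally optimal for $(K_b)$ for *every* $u\in\Lambda_b(\bar x,\bar y)$. This was proved by Dempe and Dutta [5] for smooth data and extended to the nonsmooth case in [6, Theorem 4.1]; see also Proposition 3.1.

For smooth data satisfying the constant rank constraint qualification (CRCQ), only the vertices of the multiplier set have to be tested [5]; see [4] for several followers. Whether such a reduction is possible for nonsmooth data was left open in [6, Remark 4.2]. Its direct transcription is false: in Example 5.1 the constraints are affine, $f$ is convex and piecewise linear, and only the center of the multiplier set detects that the point is not optimal.

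We therefore drop rank conditions and ask a different question. *Which multipliers have to be tested when $b$ is generic?* The following notion makes this precise.

DEFINITION 1.1 (face tests). *Let $j\ge0$ be an integer. The $j$-FACE TEST IS VALID for $b$ if the following holds for every function $F$ and every feasible pair $(\bar x,\bar y)$ of $(P_b)$ such that $\bar x$ is a Slater point. If $(\bar x,\bar y,u)$ is locally optimal for $(K_b)$ for all $u$ in the faces of $\Lambda_b(\bar x,\bar y)$ of dimension at most $j$, then $(\bar x,\bar y)$ is locally optimal for $(P_b)$.*

The answer depends on how the upper-level variables act. We split $x=(\xi,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and call the components of $z$ *price variables* if the following holds.

**(A2)** The function $g$ does not depend on $z$. For all $(\xi,z)\in X$ and $y\in\mathbb R^m$, there are $s\in\mathbb R^{n_2}$ and $\rho\ge0$ such that

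$$f(\xi,z',y)\le f(\xi,z,y)+\langle s,z'-z\rangle+\rho\|z'-z\|^2 \tag{1.3}$$

for all $z'$ near $z$.

Inequality (1.3) holds if $f$ is concave or of class $\mathcal C^{1,1}$ in $z$. Tolls and weights of nonsmooth regularizers [11] are typical price variables. The choice $n_2=0$ is always allowed and makes (A2) void. We put

$$d:=n_1+\frac{n_2}{2},\qquad j^*:=\lceil d\rceil-1 .$$

THEOREM 1.2 (the generic face test). *Let $n_1,n_2\ge0$ and $n_1+n_2\ge1$.*

(i) *Under* (A1) *and* (A2)*, the $j^*$-face test is valid for Lebesgue almost every $b\in\mathbb R^p$.*

(ii) *If $j^*\ge1$, then there are dimensions $m,p$ and data satisfying* (A1) *and* (A2) *for which the $(j^*-1)$-face test fails for all $b$ in a nonempty open set.*

The number $j^*$ depends neither on $m$ nor on $p$, and each price variable counts one half.

For a fixed $x$, the multiplier is unique for almost every $b$, because the optimal value is convex in $b$. The difficulty is to treat all $x$ at once. If $g$ is sufficiently smooth and independent of $x$, Sard's theorem gives linear independence of the active gradients for almost every $b$; see Spingarn and Rockafellar [18]. Generic smooth bilevel programs are analyzed in [1, 10], and generic semi-algebraic single-level problems in [7]. The recent paper [9] obtains lower-level regularity for randomly perturbed smooth data at *almost every* $x$. Theorem 1.2 concerns every Slater point, and it needs neither differentiability nor semi-algebraicity.

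The closest analytic results concern differences of convex (d.c.) functions. For a d.c. mapping on $\mathbb R^N$, the values at points with zero derivative have $N/2$-dimensional Hausdorff measure zero if $N=1$ (Pavlica [14]) or $N=2$ (Pavlica and Zajíček [15], extending a theorem of Landis). The case $N\ge3$ was left open in [14], and we know of no later proof. Our uniqueness statement for at most two price variables is close in substance to the planar theorem, and to results on segments of convex surfaces parallel to a subspace [12, 16]. The general bound needs an estimate in all dimensions. We prove it directly, and obtain the d.c. theorem for all dimensions and ranks as a consequence.

Section 2 collects the tools. In Section 3 we estimate the set of right-hand sides that admit a large multiplier set. Parts (i) and (ii) of Theorem 1.2 are proved in Sections 4 and 5, respectively. Section 6 contains the Morse–Sard theorem, and Section 7 some final comments.

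Norms on $\mathbb R^n$ are Euclidean unless indicated otherwise. For an index set $I$ we write $a_I:=(a_i)_{i\in I}$. The phrase "almost every $b$" refers to the complement of a Lebesgue null set that depends only on $f$, $g$ and $X$.

## 2. Basic concepts from convex analysis and measure theory.

The dimension of a convex set is that of its affine hull. Each point of a convex set lies in the relative interior of exactly one face [17, Theorem 18.2], and the faces of dimension zero are the extreme points.

We denote the $\alpha$-dimensional Hausdorff outer measure by $\mathcal H^\alpha$. A set $E\subseteq\mathbb R^p$ with $\mathcal H^\alpha(E)=0$ for some $\alpha\le p$ is Lebesgue null. We use three classical facts [8, 2.10.43, 3.1.6, 3.2.3].

- **(F1)** A Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^p$ has a Lipschitz extension to $\mathbb R^p$.
- **(F2)** A Lipschitz map $\mathbb R^p\to\mathbb R^p$ is differentiable almost everywhere and maps null sets to null sets. It also maps the set of points where its Jacobian exists and is singular to a null set.
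- **(F3)** If $T\subseteq\mathbb R^p$, then for almost every $a\in T$ we have $\operatorname{dist}(a',T)=o(\|a'-a\|)$ as $a'\to a$.

The last fact holds because the distance function is differentiable almost everywhere and is minimal on $T$.

The next lemma is an anisotropic form of the density argument in Bates' proof of Sard's theorem [3].

LEMMA 2.1 (images under partially quadratic maps). *Let $q\ge0$ and $N\ge1$, let $T\subset\mathbb R^q\times\mathbb R^N$ be bounded, and let $\Omega$ map $T$ into a Banach space. Assume that, for some $L$ and all $(v,w),(v',w')\in T$,*

$$\|\Omega(v,w)-\Omega(v',w')\|\le L\big(\|v-v'\|+\|w-w'\|^2\big). \tag{2.1}$$

*Then $\mathcal H^{q+N/2}(\Omega(T))=0$.*

*Proof.* The map extends to the closure of $T$ with (2.1) preserved, so we may assume that $T$ is compact. Put $\alpha:=q+N/2$. Fix an integer $K\ge1$ and let $0<\delta\le1/K$. The letter $c$ denotes constants independent of $K$ and $\delta$.

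Tile the space by half-open *cells* with sides $\delta^2$ in the $v$-directions and $\delta$ in the $w$-directions. Each cell has volume $\delta^{2\alpha}$. Group the cells into *blocks* with $K$ cells along each edge. At most $cK^{-q-N}\delta^{-2\alpha}$ blocks meet $T$. We estimate the sum of $(\operatorname{diam}\Omega(T\cap Q))^\alpha$ over these blocks $Q$.

Call a block *full* if each of its cells meets $T$. Two points of $T$ in a full block are joined by a chain of at most $cK$ points of $T$, with consecutive points in equal or adjacent cells. By (2.1), each step changes $\Omega$ by at most $c\delta^2$. Hence the full blocks contribute at most

$$cK^{-q-N}\delta^{-2\alpha}(K\delta^2)^\alpha=cK^{-N/2}.$$

Every other block that meets $T$ contains a cell lying in

$$U_\delta:=\{a\mid 0<\operatorname{dist}(a,T)\le cK\delta\}.$$

There are thus at most $\delta^{-2\alpha}\operatorname{vol}(U_\delta)$ such blocks. For each of them, (2.1) gives $\operatorname{diam}\Omega(T\cap Q)\le cK^2\delta^2$. Together they contribute at most $cK^{2\alpha}\operatorname{vol}(U_\delta)$. This tends to zero with $\delta$, since the bounded sets $U_\delta$ decrease to the empty set.

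It follows that $\mathcal H^\alpha(\Omega(T))\le cK^{-N/2}$. Now let $K\to\infty$. $\square$

## 3. Multiplier sets in parametric nonsmooth optimization.

Let $x\in X$. By the convex sum rule, $u\in\Lambda_b(x,y)$ holds if and only if $u\ge0$, $g(x,y)\le b$, and

$$f(x,y)+\langle u,b\rangle\le f(x,y')+\langle u,g(x,y')\rangle\quad\text{for all }y'\in\mathbb R^m. \tag{3.1}$$

Complementarity is the case $y'=y$ of (3.1). This description shows that $\Lambda_b(x,y)$ is closed and convex, that it is empty unless $y\in S_b(x)$, and that it is the same for all $y\in S_b(x)$. In particular, feasible points of $(K_b)$ project to feasible points of $(P_b)$.

We first record the argument of [5] and [6, Theorems 3.1 and 4.1] in the form needed below.

PROPOSITION 3.1 (lifting of descent sequences). *Let $\bar x$ be a Slater point for $b$ and $\bar y\in S_b(\bar x)$. Then $\Lambda_b(\bar x,\bar y)$ is nonempty and compact. If $(\bar x,\bar y)$ is not locally optimal for $(P_b)$, then there are $\bar u\in\Lambda_b(\bar x,\bar y)$ and feasible points $(x^\nu,y^\nu,u^\nu)\to(\bar x,\bar y,\bar u)$ of $(K_b)$ with $F(x^\nu,y^\nu)<F(\bar x,\bar y)$.*

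*Proof.* Let $g(\bar x,y^0)<b$. For $x\in X$ near $\bar x$, the components of $b-g(x,y^0)$ are bounded below by a positive constant. Thus $\Lambda_b(x,y)\neq\emptyset$ for $y\in S_b(x)$, by [17, Corollary 28.3.1]. By (3.1), its elements satisfy

$$\langle u,b-g(x,y^0)\rangle\le f(x,y^0)-f(x,y),$$

so they are uniformly bounded for $(x,y)$ near $(\bar x,\bar y)$. Given a sequence of better feasible points converging to $(\bar x,\bar y)$, choose multipliers and pass to a convergent subsequence. The limit is a multiplier by (3.1) and continuity. $\square$

Our estimates rest on a comparison of multipliers that belong to different parameters.

LEMMA 3.2 (two-point inequality). *Let $x,x'\in X$, $u\in\Lambda_b(x,y)$ and $u'\in\Lambda_{b'}(x',y')$, and let $x,x',y,y',u,u'$ have norms at most $R$. There is a constant $L_R$, depending only on $R$, $f$ and $g$, with the following properties.*

(i) *We have $\langle u-u',b-b'\rangle\le L_R\|x-x'\|$.*

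(ii) *Assume that $g$ does not depend on $z$. Assume also that* (1.3) *holds on the whole ball of radius $R$ about the origin of $\mathbb R^{n_2}$, at $(x,y)$ with $(s,\rho)$ and at $(x',y')$ with $(s',\rho)$. Put $w:=(2\rho+1)z-s$ and $w':=(2\rho+1)z'-s'$. Then*

$$\langle u-u',b-b'\rangle\le L_R\|\xi-\xi'\|+\tfrac14\|w-w'\|^2. \tag{3.2}$$

*Proof.* From (3.1) and $g(x',y')\le b'$ we get

$$\langle u,b-b'\rangle\le f(x,y')-f(x,y)+\langle u,g(x,y')-g(x',y')\rangle .$$

Exchange the roles of the two points and add the two inequalities:

$$\begin{aligned}\langle u-u',b-b'\rangle\le{}&[f(x',y)-f(x,y)]+[f(x,y')-f(x',y')]\\&+\langle u,g(x,y')-g(x',y')\rangle+\langle u',g(x',y)-g(x,y)\rangle .\end{aligned}\tag{3.3}$$

Let $L$ be a Lipschitz constant of $f$ and $g$ on the set where $\|\xi\|,\|z\|,\|y\|\le R$. Then (i) follows with $L_R:=2L(1+R)$.

In case (ii), the second line of (3.3) is at most $2LR\|\xi-\xi'\|$. Passing through the point $(\xi,z',y)$ gives

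$$f(x',y)-f(x,y)\le L\|\xi-\xi'\|+\langle s,z'-z\rangle+\rho\|z'-z\|^2,$$

and the second bracket is treated in the same way. Hence the right-hand side of (3.3) is at most

$$L_R\|\xi-\xi'\|+\big\langle(2\rho z-s)-(2\rho z'-s'),\,z-z'\big\rangle .$$

The inequality $\langle a,a'\rangle\le\frac14\|a+a'\|^2$ now yields (3.2). $\square$

The variable $w$ is Minty's parametrization [13]. It lets $n_2$ coordinates control both $z$ and the supergradient $s$, although $s$ need not be continuous in $z$.

Next we divide the points with large multiplier sets into countably many pieces, as in the classical study of singular points of convex functions [2]. A piece is specified by:

- a nonempty set $I\subseteq\{1,\dots,p\}$, with complement $J$;
- a closed ball $B\subset\mathbb R^I$ with rational center and positive rational radius;
- positive integers $R$ and $\rho$.

The *piece* $A=A(I,B,R,\rho)$ consists of all $(x,y,b,s)$ with $x\in X$ and $\|x\|,\|y\|,\|b\|,\|s\|\le R$ such that (1.3) holds for all $\|z'\|\le R$ and

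$$B\subseteq\{u_I\mid u\in\Lambda_b(x,y),\ \|u\|\le R\}. \tag{3.4}$$

With $w:=(2\rho+1)z-s$, we associate to $A$ the bounded set

$$T_A:=\{(\xi,b_J,w)\mid(x,y,b,s)\in A\}\subset\mathbb R^{n_1+p-|I|}\times\mathbb R^{n_2}.$$

If $n_2=0$, the variables $z,s,w$ and condition (1.3) are omitted.

LEMMA 3.3 (parametrization of the pieces). *Assume* (A1) *and* (A2).

(i) *Let $x\in X$, and let $\bar u$ lie in the relative interior of a face of $\Lambda_b(x,y)$ of dimension at least $k\ge1$. Then $(x,y,b,s)\in A(I,B,R,\rho)$ for some $s$ and some piece with $|I|=k$ and $\bar u_I\in\operatorname{int}B$.*

(ii) *For each piece $A$ there is a map $\Omega_A:T_A\to\mathbb R^p$ with $\Omega_A(\xi,b_J,w)=b$ for all $(x,y,b,s)\in A$. It satisfies* (2.1) *with $v=(\xi,b_J)$.*

*Proof.* (i) Some $k$ coordinate functionals, indexed by $I$, are linearly independent on the subspace parallel to the face. Hence $u\mapsto u_I$ maps a bounded relative neighborhood of $\bar u$ in the face onto a neighborhood of $\bar u_I$. Choose $B$ inside this neighborhood with $\bar u_I\in\operatorname{int}B$. Take $s$ from (A2), and then take $R$ so large that (3.4) and the norm bounds hold. Inequality (1.3) holds near $z$, and $f(\xi,\cdot,y)$ is bounded on bounded sets. It therefore holds for all $\|z'\|\le R$ once $\rho$ is large enough.

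(ii) Let $B$ have center $a$ and radius $r$. Take two elements of $A$, the second marked by primes, and a unit vector $e\in\mathbb R^I$ with $\langle e,b_I-b'_I\rangle=\|b_I-b'_I\|$. By (3.4), there are $u\in\Lambda_b(x,y)$ and $u'\in\Lambda_{b'}(x',y')$ of norm at most $R$ with $u_I=a+re$ and $u'_I=a$. Then (3.2) gives

$$r\|b_I-b_I'\|\le2R\|b_J-b_J'\|+L_R\|\xi-\xi'\|+\tfrac14\|w-w'\|^2 .$$

Thus $(\xi,b_J,w)$ determines $b$, and (2.1) holds. $\square$

For $1\le k\le p$, put

$$E_k:=\{b\in\mathbb R^p\mid\dim\Lambda_b(x,y)\ge k\text{ for some }x\in X,\ y\in\mathbb R^m\}.$$

THEOREM 3.4 (generic dimension of the multiplier set). *Assume* (A1) *and* (A2)*, and let $1\le k\le p$.*

(i) *If $n_2\ge1$, then $\mathcal H^{p-k+d}(E_k)=0$.*

(ii) *If $n_2=0$, then $E_k$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{p-k+n}$.*

*Consequently, for almost every $b$,*

$$\dim\Lambda_b(x,y)\le n_1+\max\{0,\lceil n_2/2\rceil-1\}\quad\text{for all }x\in X,\ y\in\mathbb R^m. \tag{3.5}$$

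*Proof.* By Lemma 3.3, $E_k$ is covered by the countably many sets $\Omega_A(T_A)$ with $|I|=k$. If $n_2\ge1$, apply Lemma 2.1 with $q=n_1+p-k$ and $N=n_2$. If $n_2=0$, the maps $\Omega_A$ are Lipschitz continuous.

It follows that $E_k$ is Lebesgue null for $k\ge d$ in the first case, and for $k\ge n+1$ in the second. This is (3.5). $\square$

There is also a bound in terms of the lower-level dimension. It applies when the variables $z$ do not move the kinks of $f$, in the following sense.

**(A3)** The function $g$ does not depend on $z$. There is a locally Lipschitz function $f_0(\xi,y)$, convex in $y$, such that for all $x\in X$ and $y\in\mathbb R^m$ one can find $\lambda>0$ and $a\in\mathbb R^m$ with

$$\partial_yf(x,y)\subseteq\lambda\big(\partial_yf_0(\xi,y)-a\big).$$

The inclusion holds with $f_0=0$ if $f$ is differentiable in $y$. More generally, let $f=f_1(x,y)+\sum_lc_l(x)h_l(y)$, where $f_1$ is convex and differentiable in $y$, the finitely many $h_l$ are convex, and $c_l\ge0$ on $X$. Then it holds with $f_0=\sum_lh_l$ and any $\lambda>\max_lc_l(x)$.

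THEOREM 3.5 (bound by the lower-level dimension). *Assume* (A1) *and* (A3)*. For almost every $b$, all Slater points $x$ and all $y$,*

$$\dim\Lambda_b(x,y)\le n_1+\max\{0,\lfloor m/2\rfloor-1\}. \tag{3.6}$$

*Proof.* Let $\Lambda^a_b(\xi,y)$ be the multiplier set for the objective $f_0(\xi,y)-\langle a,y\rangle$ and the same constraints. Suppose that $x$ is a Slater point and $\dim\Lambda_b(x,y)\ge k\ge1$. By (A3), we have $\lambda^{-1}\Lambda_b(x,y)\subseteq\Lambda_b^a(\xi,y)$ for some $\lambda$ and $a$.

Since $k\ge1$, some constraint $i$ is active. Take $t\in\partial_yg_i(x,y)$. The Slater condition implies that $t_l\neq0$ for some $l$. With $e^i$ the $i$th unit vector, convexity of $\partial_yg_i(x,y)$ gives

$$\Lambda_b^a(\xi,y)+\theta e^i\subseteq\Lambda_b^{a+\theta t}(\xi,y)\quad\text{for all }\theta\ge0 .$$

Choose $\theta$ such that $(a+\theta t)_l$ is rational.

Thus $b$ belongs to the set $E_k$ of one of countably many auxiliary problems. In each of them the objective is $f_0(\xi,y)-\langle a,y\rangle$, one coordinate of $a$ is fixed at a rational value, and the other $m-1$ coordinates are price variables. The variable $\xi$ ranges over the projection of $X$. Now (3.6) follows from (3.5) with $n_2=m-1$. $\square$

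## 4. Face tests for the KKT reformulation.

If $n_2\ge1$, the bound (3.5) equals $j^*$. If $n_2=0$, it equals $n=j^*+1$. We now show that, in the latter case, the interior of an $n$-dimensional multiplier set generically cannot be reached from neighboring upper-level decisions.

THEOREM 4.1 (limits of multipliers). *Assume* (A1)*. For almost every $b$ the following holds. Let $(x^\nu,y^\nu,u^\nu)$ and $(\bar x,\bar y,\bar u)$ be feasible for $(K_b)$, with $(x^\nu,y^\nu,u^\nu)\to(\bar x,\bar y,\bar u)$ and $x^\nu\neq\bar x$ for all $\nu$. Then $\bar u$ lies in a face of $\Lambda_b(\bar x,\bar y)$ of dimension at most $n-1$.*

*Proof.* We may assume that $p\ge n$, and we use the splitting with $n_2=0$. For a piece $A$ with $|I|=n$, the set $T_A$ lies in $\mathbb R^n\times\mathbb R^{p-n}=\mathbb R^p$. By (F1), extend $\Omega_A$ to a Lipschitz map on $\mathbb R^p$. Let $W_A$ be the set of points of $T_A$ at which the estimate in (F3) fails, or $\Omega_A$ is not differentiable, or its Jacobian is singular. By (F2) and (F3), the set $\Omega_A(W_A)$ is null. Fix $b$ outside the union of these countably many sets.

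Suppose that the conclusion fails. Then $\bar u$ lies in the relative interior of a face of dimension at least $n$. Lemma 3.3(i) provides a piece $A=A(I,B,R,\rho)$ with

$$|I|=n,\qquad(\bar x,\bar y,b)\in A,\qquad\bar u_I\in\operatorname{int}B .$$

Since $\Omega_A(\bar x,b_J)=b$, the point $(\bar x,b_J)$ is not in $W_A$.

Put $\varepsilon_\nu:=\|x^\nu-\bar x\|>0$. Applying the estimate in (F3) to the points $(x^\nu,b_J)$, we find $(\tilde x^\nu,\tilde y^\nu,\tilde b^\nu)\in A$ with

$$\|\tilde x^\nu-x^\nu\|+\|\tilde b^\nu_J-b_J\|=o(\varepsilon_\nu). \tag{4.1}$$

Differentiability of $\Omega_A$ gives

$$\tilde b^\nu-b=\nabla\Omega_A(\bar x,b_J)\,(x^\nu-\bar x,\,0)+o(\varepsilon_\nu).$$

The Jacobian is nonsingular, and the $J$-components of the left-hand side are $o(\varepsilon_\nu)$. Hence, for some $c>0$ and all large $\nu$,

$$\|\tilde b^\nu_I-b_I\|\ge c\,\varepsilon_\nu . \tag{4.2}$$

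Since $u^\nu_I\to\bar u_I\in\operatorname{int}B$, there is $r>0$ such that $B$ contains the closed ball of radius $r$ about $u_I^\nu$ for all large $\nu$. By (3.4), we can choose $\tilde u^\nu\in\Lambda_{\tilde b^\nu}(\tilde x^\nu,\tilde y^\nu)$ with $\|\tilde u^\nu\|\le R$ and

$$\tilde u_I^\nu=u_I^\nu+r\,\frac{\tilde b_I^\nu-b_I}{\|\tilde b_I^\nu-b_I\|}.$$

For large $\nu$, the norms of $x^\nu,y^\nu,u^\nu$ are at most $R+1$. Lemma 3.2(i), applied to $\tilde u^\nu$ and $u^\nu$, then yields

$$r\|\tilde b^\nu_I-b_I\|\le(2R+1)\|\tilde b_J^\nu-b_J\|+L_{R+1}\|\tilde x^\nu-x^\nu\| .$$

The right-hand side is $o(\varepsilon_\nu)$ by (4.1), which contradicts (4.2). $\square$

*Proof of Theorem* 1.2(i). Fix $b$ outside the null sets of Theorems 3.4 and 4.1. Let $(\bar x,\bar y)$ be feasible but not locally optimal for $(P_b)$, with $\bar x$ a Slater point. We must find a multiplier in a face of dimension at most $j^*$ at which local optimality for $(K_b)$ fails. Take $(x^\nu,y^\nu,u^\nu)\to(\bar x,\bar y,\bar u)$ from Proposition 3.1, so that local optimality fails at $\bar u$.

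If $n_2\ge1$, the whole multiplier set has dimension at most $j^*$ by (3.5), and $\bar u$ is as required.

If $n_2=0$ and $x^\nu\neq\bar x$ for infinitely many $\nu$, Theorem 4.1 places $\bar u$ in a face of dimension at most $n-1=j^*$.

In the remaining case, $x^\nu=\bar x$ and hence $\Lambda_b(\bar x,y^\nu)=\Lambda_b(\bar x,\bar y)$ for all large $\nu$. This nonempty compact convex set has an extreme point $u$. The feasible points $(\bar x,y^\nu,u)$ show that $(\bar x,\bar y,u)$ is not locally optimal. $\square$

We say that $(K_b)$ is *locally exact* if, for every $F$, each of its local optimal solutions $(\bar x,\bar y,\bar u)$ with $\bar x$ a Slater point gives a local optimal solution $(\bar x,\bar y)$ of $(P_b)$.

COROLLARY 4.2 (extreme points and single multipliers). *Assume* (A1).

(i) *If $n=1$, then the $0$-face test is valid for almost every $b$.*

(ii) *Let $n_1=0$. Assume that either* (A2) *holds and $n\le2$, or* (A3) *holds and $m\le3$. Then, for almost every $b$, the set $\Lambda_b(x,y)$ is a singleton for all Slater points $x$ and all $y\in S_b(x)$, and $(K_b)$ is locally exact.*

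*Proof.* Part (i) is Theorem 1.2(i) with $(n_1,n_2)=(1,0)$. Part (ii) follows from (3.5), (3.6) and Proposition 3.1. $\square$

Part (i) is a nonsmooth version of the vertex reduction, with no rank condition. Under (ii), the P- and SP-stationarity concepts of [6] coincide at Slater points, since they differ only in asking for some or for all multipliers. For instance, (ii) covers the objective

$$f(z,y)=\tfrac12\|y-\hat y\|^2+z_1h_1(y)+z_2h_2(y),\qquad z\in\mathbb R^2_+,$$

with arbitrary finite convex regularizers $h_1,h_2$, any $m$, and any finite number of convex constraints $g_i(y)\le b_i$.

## 5. Examples and sharpness of the bounds.

In this section $X=\mathbb R^n$, and every $x$ is a Slater point for every $b$. The upper-level objectives do not depend on $b$.

### 5.1. The case without price variables.

EXAMPLE 5.1 (only the center detects descent). Let $n\ge2$, $m=p=n-1$ and $x=(x',x_n)$. Put

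$$f(x,y):=\max\{\|y-x'\|_1,\,x_n\}-2\sum_{i=1}^my_i,\qquad g(x,y):=y,\qquad F(x,y):=\|y-x'\|_1-x_n .$$

Since $\partial_yf\subseteq[-3,-1]^m$, we have $S_b(x)=\{b\}$ and $\Lambda_b(x,b)=-\partial_yf(x,b)$.

At $\bar x:=(b,0)$ and $\bar y:=b$, the value of $F$ is zero and the multiplier set is the cube $[1,3]^{n-1}$. This pair is not locally optimal for $(P_b)$, because increasing $x_n$ decreases $F$. However, wherever $F(x,y)<0$, the function $f(x,\cdot)$ is affine near $y$, and the only possible multiplier is $(2,\dots,2)$. Therefore $(\bar x,\bar y,u)$ is locally optimal for $(K_b)$ for every other $u$ in the cube.

The $(n-2)$-face test thus fails for every $b$, which proves Theorem 1.2(ii) for $n_2=0$. The constraints are affine, so CRCQ holds, and the failure is caused by the nonsmoothness of $f$.

The same argument applies to $f=\max\{|y|,x\}-2y$, $g=y$ and $F=-x$ at $b=0$. Hence the exceptional set in Corollary 4.2(i) can be nonempty even for $n=m=p=1$.

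### 5.2. The case with price variables.

We need a variant of the classical self-similar counterexamples to Sard's theorem; compare Whitney [19] and [8, 3.4.4].

LEMMA 5.2 (a cube of critical values). *Let $N>2\ell\ge0$ be integers. There are a compact set $Z\subset\mathbb R^N$ and a compactly supported $\mathcal C^2$ map $\kappa:\mathbb R^N\to\mathbb R^\ell$ with $\nabla\kappa=0$ on $Z$ and with the following property. For each $v\in[0,1]^\ell$, there are $\bar\eta\in Z$ and points $\eta^\nu\notin Z$ such that $\eta^\nu\to\bar\eta$ and $\kappa(\eta^\nu)=\kappa(\bar\eta)=v$.*

*Proof.* For $\ell=0$, take $Z=\{0\}$. Let $\ell\ge1$, and put $\lambda:=10^{-N}$ and $\mu:=10^{-\ell}/3$. Then $\lambda/\mu^2\le9/10$.

Divide $Q:=[0,1]^N$ into $10^{N\ell}$ congruent cubes, and let $Q_i$, $1\le i\le10^{N\ell}$, be the concentric closed cubes of side $\mu$. Let $\Theta_i$ be the homothety of ratio $\mu$ mapping $Q$ onto $Q_i$. Enumerate the $10^{N\ell}$ points of $\{0,\lambda,\dots,1-\lambda\}^\ell$ as $v^i$. Fix a further closed cube $Q_0\subset\operatorname{int}Q$ disjoint from all the $Q_i$.

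Choose a $\mathcal C^\infty$ map $\chi:\mathbb R^N\to\mathbb R^\ell$, supported in $\operatorname{int}Q$, such that $\chi=v^i$ near $Q_i$ for $i\ge1$ and $\chi(Q_0)\supseteq[0,1]^\ell$. Define

$$\kappa:=\sum_{\nu\ge0}\lambda^\nu\kappa_\nu,\qquad\kappa_\nu:=\sum_{i_1,\dots,i_\nu\ge1}\chi\circ(\Theta_{i_1}\cdots\Theta_{i_\nu})^{-1},\qquad Z:=\bigcap_{\nu\ge1}\ \bigcup_{i_1,\dots,i_\nu\ge1}\Theta_{i_1}\cdots\Theta_{i_\nu}(Q),$$

where $\kappa_0=\chi$. The summands of $\kappa_\nu$ have disjoint supports, so the $\mathcal C^2$ norm of $\lambda^\nu\kappa_\nu$ is $O((\lambda/\mu^2)^\nu)$. The series therefore converges in $\mathcal C^2$.

Let $\bar\eta\in Z$ have the address $(i_1,i_2,\dots)$. Each $\kappa_\nu$ equals $v^{i_{\nu+1}}$ near $\bar\eta$. Thus

$$\nabla\kappa(\bar\eta)=0,\qquad\kappa(\bar\eta)=\sum_{\nu\ge0}\lambda^\nu v^{i_{\nu+1}}.$$

Expansion in base $10^N$ shows that every $v\in[0,1]^\ell$ arises in this way.

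The tail $\sum_{l\ge0}\lambda^lv^{i_{\nu+l+1}}$ lies in $[0,1]^\ell$, so it equals $\chi(\zeta^\nu)$ for some $\zeta^\nu\in Q_0$. Put $\eta^\nu:=\Theta_{i_1}\cdots\Theta_{i_\nu}(\zeta^\nu)$. Then $\eta^\nu\to\bar\eta$. The point $\eta^\nu$ lies in no cube of generation $\nu+1$, so $\eta^\nu\notin Z$ and $\kappa_l(\eta^\nu)=0$ for $l>\nu$. Moreover, $\kappa_l(\eta^\nu)=v^{i_{l+1}}$ for $l<\nu$, and $\kappa_\nu(\eta^\nu)=\chi(\zeta^\nu)$. Hence $\kappa(\eta^\nu)=v$. $\square$

The next result completes the proof of Theorem 1.2(ii). The construction uses auxiliary lower-level variables $\sigma$, through which the upper-level objective can read off the multiplier.

THEOREM 5.3 (interior multipliers are needed). *Let $n_2\ge1$ and $j^*\ge1$. There are $\mathcal C^2$ data satisfying* (A1) *and* (A2)*, a $\mathcal C^\infty$ function $F$, and a nonempty open set of vectors $b$, for each of which $(P_b)$ has a feasible pair $(\bar x,\bar y)$ such that:*

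(i) *$\Lambda_b(\bar x,\bar y)$ is a simplex of dimension $j^*$;*

(ii) *$(\bar x,\bar y,u)$ is locally optimal for $(K_b)$ for all $u$ in its relative boundary;*

(iii) *$(\bar x,\bar y)$ is not locally optimal for $(P_b)$.*

*Proof.* Put $N:=n_2$, $\ell:=\lceil N/2\rceil-1$, $k:=n_1+\ell=j^*$ and $\theta:=1/(k+1)$. Take $Z$ and $\kappa$ from Lemma 5.2, and let $\gamma(\xi,\eta):=(\xi,\kappa(\eta))\in\mathbb R^k$. Choose a $\mathcal C^\infty$ function $\phi$ on $\mathbb R^N$ that vanishes exactly on $Z$ and equals $1$ outside a ball.

The lower-level variable is $y=(\eta,\sigma,\tau)\in\mathbb R^N\times\mathbb R^k\times\mathbb R$, and there are $k+1$ constraints, numbered from $0$:

$$\begin{aligned}f&:=\tau-\langle z,\eta\rangle,\\ g_0&:=M\|\eta\|^2+M\|\sigma\|^2-\tau-\theta\,\phi(\eta)\sum_{i=1}^k\arctan\sigma_i,\\ g_i&:=g_0+\gamma_i(\xi,\eta)+\phi(\eta)\arctan\sigma_i,\qquad i=1,\dots,k.\end{aligned}\tag{5.1}$$

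The terms involving $\gamma$ and $\phi$ are independent of $\tau$ and have bounded second derivatives. Hence all $g_i$ are convex in $y$ for large $M$, and (A1) and (A2) hold. The Slater condition is satisfied by taking $\tau$ large.

Stationarity of the lower-level Lagrangian in $\tau$, $\sigma$ and $\eta$ is equivalent to

$$\sum_{i=0}^ku_i=1,\qquad2M\sigma_i(1+\sigma_i^2)=\phi(\eta)(\theta-u_i),\quad i=1,\dots,k, \tag{5.2}$$

$$z=2M\eta+\sum_{i=1}^ku_i\nabla_\eta\gamma_i(\xi,\eta)+\nabla\phi(\eta)\sum_{i=1}^k(u_i-\theta)\arctan\sigma_i. \tag{5.3}$$

Fix $0<r<\theta/\sqrt k$ and define

$$F(x,y):=\sum_{i=1}^k\big[2M\sigma_i(1+\sigma_i^2)\big]^2-r^2\phi(\eta)^2 .$$

By (5.2), every feasible point of $(K_b)$ satisfies

$$F(x,y)=\phi(\eta)^2\Big(\sum_{i=1}^k(u_i-\theta)^2-r^2\Big). \tag{5.4}$$

Consider any $b$ such that $(b_i-b_0)_{i=1}^k=(\bar\xi,v)$ with $\bar\xi\in\mathbb R^{n_1}$ and $v\in(0,1)^\ell$. These vectors form a nonempty open set. Take $\bar\eta$ and $\eta^\nu$ for $v$ from Lemma 5.2, and put

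$$\bar x:=(\bar\xi,\,2M\bar\eta),\qquad\bar y:=(\bar\eta,\,0,\,M\|\bar\eta\|^2-b_0).$$

All constraints are active at this point, and $F(\bar x,\bar y)=0$. Since $\phi(\bar\eta)=0$ and $\nabla\kappa(\bar\eta)=0$, conditions (5.2) and (5.3) reduce to $\sum_{i=0}^ku_i=1$. This proves (i).

On the relative boundary of the simplex, either $u_i=0$ for some $i\ge1$, or $\sum_{i=1}^k(u_i-\theta)=\theta$. In both cases,

$$\sum_{i=1}^k(u_i-\theta)^2\ge\theta^2/k>r^2 .$$

By (5.4), $F\ge0$ at all nearby feasible points of $(K_b)$. This proves (ii).

Finally, put

$$y^\nu:=(\eta^\nu,\,0,\,M\|\eta^\nu\|^2-b_0),\qquad x^\nu:=\Big(\bar\xi,\ 2M\eta^\nu+\theta\sum_{i=1}^k\nabla_\eta\gamma_i(\bar\xi,\eta^\nu)\Big).$$

All constraints are again active, and (5.2) and (5.3) hold with $u=(\theta,\dots,\theta)$. Thus $(x^\nu,y^\nu)$ is feasible for $(P_b)$ and converges to $(\bar x,\bar y)$. Since $\eta^\nu\notin Z$, we have $F(x^\nu,y^\nu)=-r^2\phi(\eta^\nu)^2<0$. This proves (iii). $\square$

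REMARK 5.4 (sharpness of the dimension bounds). Delete the variables $\sigma$ from (5.1), together with all terms containing them. The proof of (i) is unchanged. It also applies for $n_2=0$, with $\ell=0$ and no variables $\eta$. The resulting problem has $m=n_2+1$ and an objective linear in $y$, so both (A2) and (A3) hold. Hence the bounds (3.5) and (3.6), whenever positive, are attained on open sets of right-hand sides.

### 5.3. The resulting classification.

COROLLARY 5.5 (exact thresholds). *Fix $(n_1,n_2)\neq(0,0)$, and consider all data satisfying* (A1) *and* (A2)*, with $m$ and $p$ arbitrary.*

(i) *The extreme point test is valid for almost every $b$, for all such data, if and only if $2n_1+n_2\le2$.*

(ii) *Problem $(K_b)$ is locally exact for almost every $b$, for all such data, if and only if $n_1=0$ and $n_2\le2$.*

*Proof.* Part (i) follows from Theorem 1.2, because $j^*=0$ means $2n_1+n_2\le2$. Sufficiency in (ii) is Corollary 4.2(ii).

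Local exactness implies validity of the extreme point test. For necessity in (ii), it therefore remains to consider $(n_1,n_2)=(1,0)$. Take $f=-y$, $F=y$ and the constraints $y\le b_1$, $x+y\le b_2$. Then $S_b(x)=\{\min(b_1,b_2-x)\}$, so $(b_2-b_1,b_1)$ is not locally optimal for $(P_b)$. With $u=(1,0)$, this point is locally optimal for $(K_b)$, because $u_1>0$ forces $y=b_1$. This holds for every $b$. $\square$

## 6. A Morse–Sard theorem for d.c. mappings.

Let $U\subseteq\mathbb R^N$ be open and convex. A map $\Phi:U\to\mathbb R^p$ is d.c. if each component is a difference of two convex functions. Taking for $\psi_0$ the sum of the subtracted functions, we can write

$$\Phi=(\psi_1-\psi_0,\dots,\psi_p-\psi_0)$$

with convex $\psi_i:U\to\mathbb R$. Let $C_r$ be the set of $\eta\in U$ for which there are $s^i\in\partial\psi_i(\eta)$, $i=0,\dots,p$, such that the vectors $s^1-s^0,\dots,s^p-s^0$ have rank at most $r$. This set contains every point at which $\Phi$ has a derivative of rank at most $r$.

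THEOREM 6.1 (critical values of d.c. mappings). *For every integer $0\le r<N$,*

$$\mathcal H^{(N+r)/2}(\Phi(C_r))=0 .$$

*In particular, $\Phi(C_{p-1})$ is Lebesgue null if $N=p+1$.*

*Proof.* Locally, each $\psi_i$ agrees with a finite convex function on $\mathbb R^N$, so we may assume that $U=\mathbb R^N$. Since the exponent increases with $r$, it suffices to treat points $\eta$ having a selection $(s^i)$ of rank exactly $r$. If $r=p$, the exponent exceeds $p$ and there is nothing to prove. Let $r<p$.

For $a\in\mathbb R^N$, consider the lower-level problem

$$\min_{\eta,\tau}\big\{\max\{\tau,\psi_0(\eta)\}-\langle a,\eta\rangle\ \big|\ \psi_i(\eta)-\tau\le b_i,\ i=1,\dots,p\big\}. \tag{6.1}$$

For $\tau=\psi_0(\eta)$ and $b=\Phi(\eta)$, all constraints are active. Let $u$ belong to the open simplex $\Delta:=\{u\in\mathbb R^p\mid u>0,\ \sum_iu_i<1\}$, and put $u_0:=1-\sum_iu_i$. Then $(u_0s^0-a,\,1-u_0)$ is a subgradient of the objective, and $(s^i,-1)$ is a subgradient of the $i$th constraint function. Thus $u$ is a multiplier whenever

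$$a=a(u):=s^0+\sum_{i=1}^pu_i(s^i-s^0).$$

The affine map $a(\cdot)$ has rank $r$. Hence there is a set $I$ of $r$ coordinates for which $u\mapsto a(u)_I$ is onto $\mathbb R^I$. Choose $\bar u\in\Delta$ with $a(\bar u)_I$ rational. The set $\{u\in\Delta\mid a(u)=a(\bar u)\}$ has dimension $p-r$ and consists of multipliers for $a=a(\bar u)$.

Consequently, $\Phi(\eta)$ belongs to the set $E_{p-r}$ of one of countably many problems of the form (6.1). In each of them, $r$ coordinates of $a$ are fixed at rational values and the remaining $N-r\ge1$ coordinates are price variables. By Theorem 3.4(i), these sets have $\mathcal H^{r+(N-r)/2}$-measure zero. $\square$

The exponent is the one in Federer's theorem for $\mathcal C^2$ maps [8, 3.4.3]. The question in [14] also allows Banach-valued maps, for which Lemma 2.1 can be applied directly.

PROPOSITION 6.2 (Banach-valued mappings). *Let $Y$ be a Banach space and $\Phi:U\to Y$. Assume that there is a convex function $\psi:U\to\mathbb R$ such that $\psi+y^*\circ\Phi$ is convex for all $y^*\in Y^*$ of norm one. Then*

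$$\mathcal H^{N/2}\big(\Phi(\{\eta\in U\mid\Phi'(\eta)=0\})\big)=0 .$$

*Proof.* Let $\Phi'$ vanish at $\eta$ and $\eta'$, and take $s\in\partial\psi(\eta)$ and $s'\in\partial\psi(\eta')$. The convex functions $\psi$ and $\psi+y^*\circ\Phi$ have the same directional derivatives at $\eta$, so $s$ is a subgradient of both. Writing the subgradient inequality and taking the supremum over $y^*$, we obtain

$$\|\Phi(\eta')-\Phi(\eta)\|\le\psi(\eta')-\psi(\eta)-\langle s,\eta'-\eta\rangle\le\langle s'-s,\eta'-\eta\rangle\le\tfrac14\|(\eta'+s')-(\eta+s)\|^2 .$$

Thus $\Omega(\eta+s):=\Phi(\eta)$ is well defined and satisfies (2.1) with $q=0$. Apply Lemma 2.1 to bounded parts of its domain. $\square$

## 7. Conclusion and extensions.

Under (A1) and (A2), and for almost every right-hand side, local optimality at Slater points can be decided on the faces of the multiplier set of dimension less than $n_1+n_2/2$. No smaller bound holds for the whole class. It is attained by piecewise linear data when $n_2=0$, and by $\mathcal C^2$ data when $n_2\ge1$.

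The results do not cover a prescribed right-hand side or points where the Slater condition fails. They also leave in place the qualification conditions under which C- and M-stationarity are derived in [6]. Those conditions involve coderivatives of partial subdifferentials, which the first-order inequality (3.2) does not control. It remains to be determined for which classes of nonsmooth data they hold generically.

## REFERENCES

[1] G.B. ALLENDE AND G. STILL, *Solving bilevel programs with the KKT-approach*, Math. Program., 138 (2013), pp. 309–332.

[2] R.D. ANDERSON AND V.L. KLEE, *Convex functions and upper semi-continuous collections*, Duke Math. J., 19 (1952), pp. 349–357.

[3] S.M. BATES, *Toward a precise smoothness hypothesis in Sard's theorem*, Proc. Amer. Math. Soc., 117 (1993), pp. 279–283.

[4] P. CHAIPUNYA, THIRUMULANATHAN D, AND J. DUTTA, *KKT reformulations for single leader and multi-follower games*, preprint, arXiv:2503.14962, 2025.

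[5] S. DEMPE AND J. DUTTA, *Is bilevel programming a special case of a mathematical program with complementarity constraints?*, Math. Program., 131 (2012), pp. 37–48.

[6] S. DEMPE AND A.B. ZEMKOHO, *KKT reformulation and necessary conditions for optimality in nonsmooth bilevel optimization*, SIAM J. Optim., 24 (2014), pp. 1639–1669.

[7] D. DRUSVYATSKIY, A.D. IOFFE, AND A.S. LEWIS, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534.

[8] H. FEDERER, *Geometric measure theory*, Springer, New York, 1969.

[9] X. JIANG, C. HE, M. HONG, AND S. ZHANG, *On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem*, preprint, arXiv:2605.14409, 2026.

[10] H.TH. JONGEN AND V. SHIKHMAN, *Bilevel optimization: on the structure of the feasible set*, Math. Program., 136 (2012), pp. 65–89.

[11] K. KUNISCH AND T. POCK, *A bilevel optimization approach for parameter learning in variational models*, SIAM J. Imaging Sci., 6 (2013), pp. 938–983.

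[12] D.G. LARMAN AND C.A. ROGERS, *Increasing paths on the one-skeleton of a convex body and the directions of line segments on the boundary of a convex body*, Proc. London Math. Soc. (3), 23 (1971), pp. 683–698.

[13] G.J. MINTY, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[14] D. PAVLICA, *Morse–Sard theorem for delta-convex curves*, Math. Bohem., 133 (2008), pp. 337–340.

[15] D. PAVLICA AND L. ZAJÍČEK, *Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$*, Indiana Univ. Math. J., 55 (2006), pp. 1195–1207.

[16] D. PAVLICA AND L. ZAJÍČEK, *On the directions of segments and $r$-dimensional balls on a convex surface*, J. Convex Anal., 14 (2007), pp. 149–167.

[17] R.T. ROCKAFELLAR, *Convex analysis*, Princeton University Press, Princeton, 1970.

[18] J.E. SPINGARN AND R.T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

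[19] H. WHITNEY, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
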